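# A short proof of the oracle inequality for drift estimation from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion is sampled at high frequency, and each observation carries an additive error. Schmisser (2011) proved an oracle inequality for a penalized spline estimator of the drift built from local means. We give a short proof of this inequality, with explicit constants and a weaker restriction on the dimension of the models. The noise is controlled by one Gaussian integral, and the design by counting visits to small intervals. No chaining, coupling or localized basis is needed. The other two theorems of that paper follow in a few lines. A supplement shows that the sub-Gaussian assumption can be dropped without loss in the rate.

**Keywords:** drift; model selection; noisy data; method of mixtures; spectral gap.

## 1 Introduction

Let $(X_t)$ be a stationary solution of
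$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$
where $W$ is a Brownian motion independent of $X_0$. The data are $Y_{i\delta}=X_{i\delta}+\varepsilon_i$ for $i\le (n+2)p$, and the errors $\varepsilon_i$ are i.i.d. and independent of $(X_0,W)$. With $\Delta=p\delta$, the drift is estimated on $A=[0,1]$ from the local means
$$\bar Y_{k\Delta}=\bar X_{k\Delta}+\bar\varepsilon_k,\qquad \bar X_{k\Delta}=\frac1p\sum_{j=1}^pX_{k\Delta+j\delta},\qquad \bar\varepsilon_k=\frac1p\sum_{j=1}^p\varepsilon_{kp+j}.$$

For exact observations, penalized least squares estimators of $b$ were studied by Comte *et al.* (2007), following the work of Baraud *et al.* (2001) on autoregression. Löcherbach *et al.* (2011) treat continuous observations and Comte (2020) treats non-compact supports. For noisy observations, the oracle inequality is Theorem 2 of Schmisser (2011), and we know of no other proof of it.

That proof has two substantial parts, each completed by reference to another paper.

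- The noise is handled by two deviation lemmas, followed by the chaining argument of Baraud *et al.* (2001).
- The empirical norm is compared with its mean through exponential $\beta$-mixing, Berbee's coupling, a localized orthonormal spline basis and Section 7 of Comte *et al.* (2007).

We keep the usual least squares reduction to these two questions and replace both arguments. Once regrouped by time blocks, the Brownian noise and the measurement noise form a single martingale. Integrating its exponential bound against a Gaussian law controls a whole model at once. For the norms, it is enough that each small interval receive its expected number of design points up to a fixed factor, and this follows from a one-step $L^2$ recursion. Beyond basic stochastic calculus, we quote only the textbook fact that a Poincaré inequality gives exponential decay of the variance.

These tools have earlier sources. Gaussian integration is the method of mixtures (de la Peña *et al.* (2004), Abbasi-Yadkori *et al.* (2011)), which is standard for linear regression with dependent data (Ziemann *et al.* (2023)). We use it as in Hsu *et al.* (2012). Chernoff bounds under a spectral gap are given by Lezaud (1998) and Paulin (2015), and Kachaiev (2026) has a short proof of the Hoeffding version. Our recursion splits a function into mean and fluctuation, as do Healy (2008) and Chung *et al.* (2012). Comparing spline norms through the empirical measure of intervals is familiar in regression (Zhou *et al.* (1998)). Our contribution is to reduce the whole theorem to elementary forms of these tools.

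Sections 2 and 3 give the assumptions and the spaces, and Section 4 states the results. Section 5 derives the theorems from three lemmas, which are proved in the Appendix.

## 2 Model and assumptions

The assumptions are numbered as in Schmisser (2011).

**Assumption 1.** The coefficients $b$ and $\sigma$ are Lipschitz on $\mathbb R$.

**Assumption 2.** For some $r_0>0$ and $\alpha\ge1$, one has $xb(x)\le-r_0|x|^\alpha$ when $|x|$ is large.

**Assumption 3.** One has $0<\sigma_1^2\le\sigma^2\le\sigma_0^2$ on $\mathbb R$.

**Assumption 4.** The variable $X_0$ has the invariant density $\pi(x)\propto\sigma^{-2}(x)\exp\big(2\int_0^xb/\sigma^2\big)$.

**Assumption 5.** The errors are centred, with a density and a finite fourth moment. Their variance is $\tau^2$.

**Assumption 6.** The density of $\bar X_{k\Delta}$ is at most $\bar\pi_1$ on $\mathbb R$ and at least $\bar\pi_0>0$ on $[-1,2]$, uniformly in $p$ and $\delta$.

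The letters $c,C$ denote positive constants which do not depend on $n$, on the model or on the penalty.

By Assumptions 2 and 3, $(\ln(\sigma^2\pi))'=2b/\sigma^2$ is at most $-c$ near $+\infty$ and at least $c$ near $-\infty$. As $\sigma^2$ is bounded above and below,
$$\pi(y)\le C\pi(x)e^{-c|y-x|}\qquad\text{whenever $x$ lies between $0$ and $y$.}\tag{1}$$
In particular, $X_0$ and $b(X_0)$ have all their moments.

Let $\mu$ be the common law of the $\bar Y_{k\Delta}$. Its density is $\tilde\pi(x)=\mathbb E\,\bar\pi(x-\bar\varepsilon_0)$, where $\bar\pi$ is the density of $\bar X_0$. For $p\ge2\tau^2$, Chebyshev's inequality gives $\mathbb P(|\bar\varepsilon_0|\le1)\ge1/2$, so
$$\bar\pi_0/2\le\tilde\pi\le\bar\pi_1\quad\text{on }A.\tag{2}$$

## 3 Approximation spaces

Fix a degree $r\ge0$. Let $S_m$ be the space of splines of degree $r$ on $A$ with simple knots at the points $j2^{-m}$, extended by zero outside $A$. These spaces are nested and have dimension $D_m=2^m+r$. Their elements are polynomials of degree at most $r$ between consecutive knots. Nothing else about splines will be used.

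The collection of models is $\mathcal M_n=\{m\ge0:D_m\le\mathcal D_n\}$, assumed nonempty. We write $b_A=b\mathbb 1_A$, and $b_m$ for the orthogonal projection of $b_A$ onto $S_m$ in $L^2(A)$.

## 4 Estimation

For $1\le k\le n$, set
$$U_k=\bar Y_{(k-1)\Delta},\qquad T_k=\frac{\bar Y_{(k+1)\Delta}-\bar Y_{k\Delta}}{\Delta}.$$
Equip $\mathbb R^n$ with $\langle x,y\rangle_n=n^{-1}\sum_kx_ky_k$, and identify a function $t$ with the vector $(t(U_k))_k$. Then $\mathbb E\|t\|_n^2=\|t\|_\mu^2:=\int t^2d\mu$. Given a deterministic penalty, the estimators are defined by
$$\gamma_n(t)=\|T-t\|_n^2,\qquad \hat b_m\in\arg\min_{t\in S_m}\gamma_n(t),\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\big[\gamma_n(\hat b_m)+\operatorname{pen}(m)\big].$$

**Assumption 7.** As $n\to\infty$, one has $p\to\infty$, $\Delta\to0$ with $\Delta\le1$, $n\Delta/\ln n\to\infty$ and $\mathcal D_n=o(n\Delta/\ln n)$.

Schmisser requires $\mathcal D_n\le c_0n\Delta/\ln^2n$, which implies the last condition for any $c_0$.

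The cost of one dimension will be measured by
$$a(s)=\frac{\sigma_0^2}{n\Delta}+\frac{4s^2}{np\Delta^2}.$$

### 4.1 Risk of the non-adaptive estimator

**Theorem 1.** *Under Assumptions 1–7, for every $m\in\mathcal M_n$,*
$$\mathbb E\|\hat b_m-b_A\|_n^2\le3\bar\pi_1\|b_m-b_A\|_{L^2}^2+64\,a(\tau)D_m+C\Big(\Delta+\frac1p\Big).$$

### 4.2 Adaptive estimation: sub-Gaussian case

**Assumption 8.** For some $v$ and all real $\lambda$, $\mathbb Ee^{\lambda\varepsilon_1}\le e^{v^2\lambda^2/2}$.

**Theorem 2.** *Under Assumptions 1–8, if $\operatorname{pen}(m)\ge96\,a(v)D_m$ for all $m\in\mathcal M_n$, then*
$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\le\min_{m\in\mathcal M_n}\Big(3\bar\pi_1\|b_m-b_A\|_{L^2}^2+29\operatorname{pen}(m)\Big)+C\Big(\Delta+\frac1p\Big).\tag{3}$$
*When $p\sim\delta^{-1/2}$, the last term is $O(\delta^{1/2})$ and it suffices that*
$$\operatorname{pen}(m)\ge480\,\frac{(\sigma_0^2+v^2)D_m}{n\Delta}.$$

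The second statement gives Schmisser's Theorem 2, with the universal constant $\kappa=480$. Her remainder of order $1/(n\Delta)$ is absorbed here in the penalty. We have not optimized the constants.

### 4.3 Adaptive estimation: general case

**Theorem 3.** *Under Assumptions 1–7, let $p\sim\delta^{-3/4}$ and $\operatorname{pen}(m)\ge96\,\sigma_0^2D_m/(n\Delta)$. Then (3) holds with last term $C\delta^{1/4}$.*

This is Schmisser's Theorem 3. The loss from $\delta^{1/2}$ to $\delta^{1/4}$ can be avoided, as the following supplement shows. It is not used in the proofs of the theorems.

**Proposition 1.** *Under Assumptions 1–7, let $p\sim\delta^{-1/2}$ and $\operatorname{pen}(m)\ge480(\sigma_0^2+4\tau^2)D_m/(n\Delta)$. Then (3) holds with last term $C\delta^{1/2}$.*

## 5 Proofs

We may take $n$ large. Indeed $\|\hat b_m\|_n\le\|T\|_n$ for all $m$, so every risk above is at most $2\mathbb ET_1^2+2\|b_A\|_\infty^2$. Finitely many values of $n$ are therefore covered by increasing $C$.

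The equation for $X$ gives $T_k=b(U_k)+\xi_k+\rho_k$, where
$$\xi_k=\frac1{p\Delta}\sum_{j=1}^p\int_{k\Delta+j\delta}^{(k+1)\Delta+j\delta}\sigma(X_s)\,dW_s+\frac{\bar\varepsilon_{k+1}-\bar\varepsilon_k}\Delta,$$
$$\rho_k=\frac1{p\Delta}\sum_{j=1}^p\int_{k\Delta+j\delta}^{(k+1)\Delta+j\delta}\big(b(X_s)-b(U_k)\big)\,ds.$$
Put $\nu(t)=\langle\xi,t\rangle_n$.

**Lemma 1.** *One has $\mathbb E\rho_k^2\le C(\Delta+1/p)$ and $\mathbb E\xi_k^4\le C\Delta^{-4}$.*

**Lemma 2.** *For bounded measurable $t$, one has $\mathbb E\nu(t)^2\le a(\tau)\|t\|_\mu^2$. Under Assumption 8,*
$$\mathbb E\exp\Big(\nu(t)-\tfrac12a(v)\|t\|_n^2\Big)\le1.$$

**Lemma 3.** *For large $n$ there is an event $\Omega$, with $\mathbb P(\Omega^c)\le n^{-4}$, on which*
$$\tfrac13\|t\|_\mu^2\le\|t\|_n^2\le2\|t\|_\mu^2\qquad\text{for all }m\in\mathcal M_n,\ t\in S_m.$$

Let $\chi_m=\sup\{\nu(t):t\in S_m,\ \|t\|_n\le1\}$. Take $m,m'\in\mathcal M_n$ and $t\in S_{m'}$, and put $h=t-b_m\in S_{m\vee m'}$. Since $t$ and $b_m$ vanish outside $A$,
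$$\|t-b_A\|_n^2=\|b_m-b_A\|_n^2+2\langle\xi+\rho,h\rangle_n+\gamma_n(t)-\gamma_n(b_m).$$
Now $2\langle\xi+\rho,h\rangle_n\le\frac14\|h\|_n^2+8\chi_{m\vee m'}^2+8\|\rho\|_n^2$ and $\|h\|_n^2\le2\|t-b_A\|_n^2+2\|b_m-b_A\|_n^2$. Hence
$$\|t-b_A\|_n^2\le3\|b_m-b_A\|_n^2+16\|\rho\|_n^2+16\chi_{m\vee m'}^2+2\big(\gamma_n(t)-\gamma_n(b_m)\big).\tag{4}$$
By (2) and Lemma 1, the first two terms on the right have total expectation at most $3\bar\pi_1\|b_m-b_A\|_{L^2}^2+C(\Delta+1/p)$. Only the $\chi_m$ remain to be bounded.

Choose any $L^2(\mu)$-orthonormal basis $(\varphi_\lambda)$ of $S_m$, and let $z_m=(\nu(\varphi_\lambda))_\lambda\in\mathbb R^{D_m}$. By the lower bound in Lemma 3,
$$\chi_m^2\le3|z_m|^2\quad\text{on }\Omega.\tag{5}$$
Outside $\Omega$ we use $\chi_m\le\|\xi\|_n$. The Cauchy–Schwarz inequality and Lemmas 1 and 3 give, for large $n$,
$$\mathbb E\Big[\mathbb 1_{\Omega^c}\max_m\chi_m^2\Big]\le\frac C{(n\Delta)^2}\le a(0).\tag{6}$$

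### 5.1 Proof of Theorem 1

By (5), (6) and Lemma 2, $\mathbb E\chi_m^2\le3a(\tau)D_m+a(0)\le4a(\tau)D_m$. Apply (4) with $m'=m$ and $t=\hat b_m$, for which the last term is nonpositive. ∎

### 5.2 Proof of Theorem 2

Write $a=a(v)$. Lemma 2 and the upper bound in Lemma 3 give
$$\mathbb E\big[\mathbb 1_\Omega\,e^{\nu(t)}\big]\le e^{a\|t\|_\mu^2},\qquad t\in S_m,\ m\in\mathcal M_n.\tag{7}$$
Take $t=\sum_\lambda g_\lambda\varphi_\lambda/(2\sqrt a)$, so that $\nu(t)=g\cdot z_m/(2\sqrt a)$ and $a\|t\|_\mu^2=|g|^2/4$. Integrate (7) over $g$ with respect to the standard Gaussian law on $\mathbb R^{D_m}$. By Tonelli's theorem,
$$\mathbb E\big[\mathbb 1_\Omega\,e^{|z_m|^2/(8a)}\big]\le2^{D_m/2}.$$

Let $\Gamma=\max_{m\in\mathcal M_n}(\chi_m^2-12aD_m)_+$. On $\Omega$, (5) and the inequality $x_+\le e^x$ give
$$(\chi_m^2-12aD_m)_+\le24a\,e^{|z_m|^2/(8a)-D_m/2}.$$
We sum over $m$, recalling that the $D_m$ are distinct positive integers, and add (6):
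$$\mathbb E\Gamma\le24a\sum_{D\ge1}(2/e)^{D/2}+a\le150a.$$

Fix $m$ and apply (4) with $m'=\hat m$ and $t=\hat b_{\hat m}$. The condition on the penalty and the definition of $\hat m$ give, respectively,
$$16\chi_{m\vee\hat m}^2\le16\Gamma+2\operatorname{pen}(m)+2\operatorname{pen}(\hat m),\qquad \gamma_n(t)-\gamma_n(b_m)\le\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
So the last two terms of (4) add up to at most $16\Gamma+4\operatorname{pen}(m)$. Since $16\,\mathbb E\Gamma\le2400a\le25\operatorname{pen}(m)$, this proves (3).

If $p\sim\delta^{-1/2}$, then $\Delta+1/p\sim2\delta^{1/2}$ and $p\Delta\to1$. Thus $a\le5(\sigma_0^2+v^2)/(n\Delta)$ for large $n$, which gives the second statement. ∎

### 5.3 Proof of Theorem 3

Move the term $(\bar\varepsilon_{k+1}-\bar\varepsilon_k)/\Delta$ from $\xi_k$ to $\rho_k$. Its variance is $2\tau^2/(p\Delta^2)$, so now $\mathbb E\rho_k^2\le C\delta^{1/4}$, and still $\mathbb E\xi_k^4\le C\Delta^{-4}$. The terms in $\bar\varepsilon_k$ disappear from the proof of Lemma 2, whose exponential bound then holds with $a(0)$ and without Assumption 8. Section 5.2 applies with $a=a(0)$. ∎

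## A Additional proofs

Let $\mathcal G_k$ be generated by $X_0$, $(W_s)_{s\le k\Delta}$ and $(\varepsilon_i)_{i\le kp}$. The variable $U_k$ is $\mathcal G_k$-measurable. The errors making up $\bar\varepsilon_k$ are $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k\vee\sigma(W)$.

### A.1 Proof of Lemma 1

By stationarity and Itô's isometry, $\mathbb E(X_s-X_{s'})^2\le C\Delta$ when $|s-s'|\le3\Delta$. For $s\in[k\Delta,(k+2)\Delta]$ it follows that $\mathbb E(X_s-U_k)^2\le C\Delta+\tau^2/p$. As $b$ is Lipschitz, Jensen's inequality gives the bound on $\rho_k$.

Next, $\int_s^{s+\Delta}\sigma(X_u)dW_u=X_{s+\Delta}-X_s-\int_s^{s+\Delta}b(X_u)du$ is bounded in $L^4$ by (1). So is $\bar\varepsilon_k$, by Assumption 5. Hence $\Delta\xi_k$ is bounded in $L^4$. ∎

### A.2 Proof of Lemma 2

Put $t_k=t(U_k)$ for $1\le k\le n$, and $t_0=t_{n+1}=0$. For $s\in(k\Delta,(k+1)\Delta]$, let $w_s\in[0,1]$ be the proportion of $j\in\{1,\dots,p\}$ such that $k\Delta+j\delta<s$. This function of $s$ is $\Delta$-periodic. Grouping terms by time blocks gives
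$$n\Delta\,\nu(t)=\sum_{k=1}^{n+1}d_k,\qquad d_k=\int_{k\Delta}^{(k+1)\Delta}\big(w_st_k+(1-w_s)t_{k-1}\big)\sigma(X_s)\,dW_s+(t_{k-1}-t_k)\bar\varepsilon_k.$$
Each $d_k$ is $\mathcal G_{k+1}$-measurable. Given $\mathcal G_k$, its two terms are centred and independent. By convexity, the quadratic variation of the integral is at most the $\mathcal G_k$-measurable variable
$$B_k=\sigma_0^2\int_{k\Delta}^{(k+1)\Delta}\big(w_st_k^2+(1-w_s)t_{k-1}^2\big)\,ds.$$
Set $V_k(y)=B_k+y^2(t_{k-1}-t_k)^2/p$. Itô's isometry gives $\mathbb E[d_k^2\mid\mathcal G_k]\le V_k(\tau)$. The exponential martingale and Assumption 8 give $\mathbb E[e^{d_k-V_k(v)/2}\mid\mathcal G_k]\le1$. Moreover $\sum_kB_k=\sigma_0^2n\Delta\|t\|_n^2$ and $\sum_k(t_{k-1}-t_k)^2\le4n\|t\|_n^2$, so
$$\sum_kV_k(y)\le(n\Delta)^2a(y)\|t\|_n^2.$$
The first claim follows from the orthogonality of the $d_k$. The second follows by successive conditioning, with $t/(n\Delta)$ in place of $t$. ∎

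### A.3 Proof of Lemma 3

**Step 1: decay of the variance.** Let $(P_s)$ be the semigroup of $X$. It is symmetric on $L^2(\pi)$, with Dirichlet form $\frac12\int\sigma^2f'^2\pi$. We use the following standard fact (Bakry *et al.* (2014), Theorem 4.2.5; see Loukianov *et al.* (2011) for linear diffusions):

> If $\theta>0$ and $\theta\operatorname{Var}_\pi f\le\frac12\int\sigma^2f'^2\pi$ for all locally absolutely continuous $f\in L^2(\pi)$, then $\operatorname{Var}_\pi(P_sf)\le e^{-2\theta s}\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$.

Its hypothesis follows from Hardy's classical argument. By (1), $F(x):=\int_x^\infty\pi\le C\pi(x)$ for $x\ge0$. With $g=f-f(0)$ and $y>0$, integration by parts gives
$$\int_0^yg^2\pi\le2\int_0^ygf'F\le C\Big(\int_0^yg^2\pi\Big)^{1/2}\Big(\int_0^yf'^2\pi\Big)^{1/2}.$$
The negative half-line is treated alike, so $\operatorname{Var}_\pi f\le\int g^2\pi\le C\int\sigma^2f'^2\pi$. Hence there is a constant $L$ such that
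$$\operatorname{Var}_\pi(P_sf)\le\tfrac14\operatorname{Var}_\pi f\qquad\text{for }s\ge L.\tag{8}$$

**Step 2: visits to an interval.** Fix an interval $J$ and a number $u\in(-1,1)$. Let $q=1+\lceil L/\Delta\rceil$, and define
$$H_l=\sum_{i=0}^{l-1}\mathbb 1_J(U_{1+iq}),\qquad f_l(x)=\mathbb E\big[(1+u)^{H_l/2}\mid X_0=x\big].$$
Write $I=\mathbb 1_J(U_1)$ and $P_{(q-1)\Delta}f_l(X_\Delta)=\beta+G$, where $\beta=\int f_l\pi$. Then $\mathbb EG=0$, and $\mathbb EG^2\le\frac14\operatorname{Var}_\pi f_l$ by (8). Conditioning on $\mathcal G_q$ and then on $\mathcal G_1$, the Markov property yields
$$f_{l+1}(X_0)=\mathbb E\big[\sqrt{1+uI}\,(\beta+G)\mid X_0\big].$$
Put $\Lambda=1+(u+u^2)\mu(J)$, and note that $\Lambda\ge3/4$. By Jensen's inequality and $2u\beta IG\le u^2\beta^2I+G^2$,
$$\begin{aligned}\int f_{l+1}^2\pi&\le\beta^2\big(1+u\mu(J)\big)+2u\beta\,\mathbb E[IG]+\mathbb E\big[(1+uI)G^2\big]\\&\le\Lambda\beta^2+3\,\mathbb EG^2\le\Lambda\int f_l^2\pi.\end{aligned}$$
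Since $f_0=1$, we obtain
$$\mathbb E(1+u)^{H_l/2}\le\Lambda^{l/2}\le e^{(u+u^2)l\mu(J)/2}.$$

Apply Markov's inequality with $u=1/4$ for the upper tail and $u=-1/4$ for the lower tail. Both $\frac34\ln\frac54-\frac5{32}$ and $\frac3{32}-\frac14\ln\frac43$ exceed $1/100$, so
$$\mathbb P\big(|H_l-l\mu(J)|>\tfrac12l\mu(J)\big)\le2e^{-l\mu(J)/100}.$$
Let $N_J=\sum_{k=1}^n\mathbb 1_J(U_k)$, and split $\{1,\dots,n\}$ into residue classes modulo $q$. Since $q\le(L+2)/\Delta$, for large $n$ there are at most $n$ classes, each of size at least $cn\Delta$. By stationarity the last bound applies to each class. Therefore
$$\mathbb P\big(|N_J-n\mu(J)|>\tfrac12n\mu(J)\big)\le2n\,e^{-cn\Delta\mu(J)}.\tag{9}$$

**Step 3: from counts to norms.** As the spaces are nested, it suffices to treat $m=\max\mathcal M_n$. Cut $A$ into $K2^m$ open cells $J$ of equal length, where the integer $K$ is fixed below. Almost surely no $U_k$ is an endpoint. Let
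$$\Omega=\big\{\tfrac12n\mu(J)\le N_J\le\tfrac32n\mu(J)\text{ for every cell }J\big\}.$$
There are at most $K\mathcal D_n$ cells, and $\mu(J)\ge\bar\pi_0/(2K\mathcal D_n)$ by (2). Since $n\Delta/(\mathcal D_n\ln n)\to\infty$, (9) gives $\mathbb P(\Omega^c)\le n^{-4}$ for large $n$.

Differentiation is a bounded operator on the polynomials $Q$ of degree at most $r$, so $\int_0^1|(Q^2)'|\le C_r\int_0^1Q^2$. Rescale this inequality to each interval between knots and use (2). For $t\in S_m$,
$$\sum_J\mu(J)\Big(\sup_Jt^2-\inf_Jt^2\Big)\le\frac{\bar\pi_1}{K2^m}\,C_r2^m\|t\|_{L^2}^2\le\frac13\|t\|_\mu^2,$$
provided $K\ge6C_r\bar\pi_1/\bar\pi_0$. Consequently
$$\tfrac23\|t\|_\mu^2\le\sum_J\mu(J)\inf_Jt^2\le\sum_J\mu(J)\sup_Jt^2\le\tfrac43\|t\|_\mu^2.\tag{10}$$
On $\Omega$, $\|t\|_n^2$ lies between $1/2$ times the first sum and $3/2$ times the second. ∎

This completes the proofs of Theorems 1–3.

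### A.4 Proof of Proposition 1

Let $\varepsilon_i'=\varepsilon_i\mathbb 1_{|\varepsilon_i|\le p}-\mathbb E[\varepsilon_i\mathbb 1_{|\varepsilon_i|\le p}]$. Then
$$|\varepsilon_i'|\le2p,\qquad \mathbb E(\varepsilon_i')^2\le\tau^2,\qquad \mathbb E(\varepsilon_i-\varepsilon_i')^2\le\mathbb E\varepsilon_1^4/p^2.$$
Replace $\varepsilon$ by $\varepsilon'$ in $\xi_k$ and put the difference into $\rho_k$, leaving the $U_k$ unchanged. The difference has variance at most $C/(p^3\Delta^2)\le C/p$, so Lemma 1 still holds. Section 5.2 uses Assumption 8 only through (7). It is therefore enough to prove (7) with $a=a(2\tau)$ on an event $\Omega'\subset\Omega$ such that $\mathbb P(\Omega\setminus\Omega')\le n^{-4}$.

We self-normalize in the manner of Bercu and Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$\mathbb E\exp\big(\lambda\varepsilon_i'-\tfrac12\lambda^2((\varepsilon_i')^2+\tau^2)\big)\le1.$$
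Put $s_k=\tau^2+p^{-1}\sum_{j=1}^p(\varepsilon_{kp+j}')^2$. The conditioning of Section A.2, together with $(t_{k-1}-t_k)^2\le2t_{k-1}^2+2t_k^2$, now yields
$$\mathbb E\exp\Big(\nu(t)-\frac{\sigma_0^2}{2n\Delta}\|t\|_n^2-\frac1{pn^2\Delta^2}\sum_{k=1}^nt_k^2(s_k+s_{k+1})\Big)\le1.\tag{11}$$

Let $\Omega'$ be the part of $\Omega$ on which $\sum_{k=1}^n\mathbb 1_J(U_k)s_{k+i}\le6\tau^2n\mu(J)$ for every cell $J$ and $i\in\{0,1\}$. On this event, (10) gives $\sum_kt_k^2s_{k+i}\le8\tau^2n\|t\|_\mu^2$. The terms subtracted in (11) then add up to at most $a(2\tau)\|t\|_\mu^2$, which proves (7) on $\Omega'$.

It remains to bound $\mathbb P(\Omega\setminus\Omega')$. Apply $e^x\le1+2x$ to $x=(\varepsilon_j')^2/(4p^2)\in[0,1]$. This gives $\mathbb Ee^{(s_k-3\tau^2)/(4p)}\le1$. Since $s_{k+i}$ is independent of $\mathcal G_{k+i}$, successive conditioning shows that
$$\mathbb E\exp\Big(\frac1{4p}\sum_{k=1}^n\mathbb 1_J(U_k)(s_{k+i}-3\tau^2)\Big)\le1.$$
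On $\Omega$ we have $N_J\le\frac32n\mu(J)$, so Markov's inequality gives
$$\mathbb P(\Omega\setminus\Omega')\le2\sum_Je^{-3\tau^2n\mu(J)/(8p)}.$$
Since $\tau>0$ and $1/p\sim\Delta$, this is at most $n^{-4}$ for large $n$, as in Step 3 above. ∎
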